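# How Local Is Local Halfspace Depth? Resolution Limits in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local depth of Paindaveine and Van Bever (2013) conditions a distribution on a depth-based neighborhood of probability $\beta$, in order to reveal multimodality. We study how small $\beta$ must be for its halfspace version to do so. For mixtures of at most $k$ Gaussian distributions on $\mathbb R^d$ with a common covariance matrix, local and global depth differ by at most $Ck\sqrt{\log(e/\beta)/d}$, at every point and however far apart the components are. When $1\ll\log(1/\beta)\ll d$, the largest possible difference is $\frac12\tanh\big(\frac k2\sqrt{\log(1/\beta)/d}\big)+o(1)$, and we construct mixtures that attain it. When $(k+\log d)^2\log(e/\beta)=o(d)$, the two sample depths of a given point agree asymptotically, whatever the sample size. For a balanced mixture of two translates of any centrally symmetric log-concave distribution, the level below which an infinitely remote cluster stops affecting the center of the other one lies between $(c/d)^{d/2}$ and $(C/d)^{d/2}$.

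Keywords and phrases: Gaussian mixtures, halfspace depth, high dimension, local depth, log-concave distributions, lower bounds.

## 1 INTRODUCTION

Halfspace depth (Tukey, 1975) orders points from the center of a distribution outwards. Its regions are convex, so it cannot display several centers, and this has led to various notions of *local* depth. Those of Agostinelli and Romanazzi (2011), further studied by Francisci et al. (2023), interpolate between depth and density. Paindaveine and Van Bever (2013), hereafter PVB, took another route. They symmetrize the distribution about the point of interest, take the depth region of probability $\beta$ as a neighborhood, and compute the depth of the point conditionally on that neighborhood. The result is affine-invariant. The construction has since been used for classification (Paindaveine and Van Bever, 2015), for integrated local depths and for clustering (Wang et al., 2025, 2026).

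In the univariate and bivariate examples of PVB, moderate values of $\beta$ are enough to reveal clusters. Their Lemma 4.1 and Theorem 4.1 show that, as $\beta\to0$, the neighborhoods shrink to a point and local halfspace depth tends to $1/2$ wherever the density is positive and continuous. Their Theorem 4.2 gives a rate for $d=1$. To our knowledge, the later theory of this construction also keeps the dimension fixed, and does not say at which level localization sets in. One might hope that a moderate $\beta$ suffices in any dimension once the clusters are far enough apart, as it does with Euclidean balls.

We show that this is false, and we quantify the failure. For mixtures of $k$ Gaussians with a common covariance matrix, local halfspace depth is uniformly close to global depth until $\log(e/\beta)$ reaches the order $d/k^2$. In the range $1\ll\log(1/\beta)\ll d$, we find the exact limit of the largest discrepancy. For two equally weighted clusters with the same symmetric log-concave shape, removing the remote cluster from the neighborhood of the other's center requires a level $d^{-d/2}e^{O(d)}$.

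The closest earlier results concern the size of halfspace depth. It degenerates in infinite dimension (Dutta et al., 2011), and its mean is exponentially small under log-concave distributions (Brazitikos et al., 2024, combined with Klartag and Lehec, 2025). These facts do not settle our question, since the neighborhoods depend only on the *ordering* of depth values. We do use the volume estimates behind the latter result. It is also known that standardizing a mixture can hide its separation from distance-based methods (Brubaker and Vempala, 2008). Affine-invariance alone, however, does not force the failure described here, as we show for cluster centers by changing the neighborhoods.

Section 2 explains the mechanism on an example. Section 3 recalls the definitions (Section 3.1) and treats Gaussian mixtures, in the population case (Section 3.2) and in the sample case (Section 3.3). Section 4 considers much smaller levels and log-concave clusters. Section 5 discusses other neighborhoods. Proofs are in the Appendix. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\bar\Phi=1-\Phi$ is the standard normal tail.

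## 2 A MOTIVATING EXAMPLE

Let $P=\frac12\mathcal N(0,I_d)+\frac12\mathcal N(\Delta e_1,I_d)$ with $\Delta$ large. The origin is the center of a cluster, yet its global depth is only $\frac14+\frac12\bar\Phi(\Delta)$. Conditioning on a Euclidean ball of probability $\beta<1/2$ about the origin gives a depth that tends to $1/2$ as $\Delta\to\infty$. This is what one expects of a local depth.

The symmetrized distribution has three components, centered at $-\Delta e_1$, $0$ and $\Delta e_1$. Consider an observation from either cluster, and let $\xi$ be its deviation from its own mean. Its depth $D$ in the symmetrized distribution satisfies
$$\tfrac14\bar\Phi(\|\xi\|)\le D\le\bar\Phi\big(\|(\xi_2,\dots,\xi_d)\|\big).$$
The lower bound keeps only the observation's own component. The upper bound uses a halfspace parallel to $e_1$, which cuts all three components alike.

Neither bound involves $\Delta$. Their logarithms differ by $O_P(1)$, whereas each fluctuates on the scale $\sqrt d$. The "neighbors" of the origin are therefore essentially the observations with small $\|\xi\|$, *whichever cluster they come from*. Theorem 3.1 confirms that the local depth of the origin stays near $1/4$ unless $\beta$ is exponentially small in $d$.

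## 3 FROM LOCAL BACK TO GLOBAL DEPTH

### 3.1 Neighborhoods and local depth

The halfspace depth of $x$ with respect to the law $P$ of $X$ is $D(x,P)=\inf_{\|u\|=1}P[u'(X-x)\ge0]$. Its regions are $R_\alpha(P)=\{z:D(z,P)\ge\alpha\}$.

**Definition 3.1 (PVB)** *Let $P_x$ be the balanced mixture of the laws of $X$ and $2x-X$. For $\beta\in(0,1]$, let $R_x^\beta$ be the smallest region $R_\alpha(P_x)$ with $P$-probability at least $\beta$. The $\beta$-local halfspace depth is $LD^\beta(x,P)=D\big(x,P[\,\cdot\mid R_x^\beta]\big)$.*

The sample version is obtained by replacing $P$ with the empirical distribution $P^{(n)}$ of $n$ independent observations. As in PVB, all observations tied at the threshold depth are kept in the neighborhood.

### 3.2 Gaussian mixtures

Let $\mathcal M_{d,k}$ be the class of mixtures $\sum_jw_j\mathcal N(\mu_j,\Sigma)$ on $\mathbb R^d$ with at most $k$ components. The weights, the means and the common positive definite matrix $\Sigma$ are arbitrary. The largest effect that localization can have on this class is
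$$\Gamma_{d,k}(\beta)=\sup_{P\in\mathcal M_{d,k}}\ \sup_{x\in\mathbb R^d}\big|LD^\beta(x,P)-D(x,P)\big|.$$

**Theorem 3.1** *(i) For all $d$, $k$ and $\beta\in(0,1]$,*
$$\Gamma_{d,k}(\beta)\le Ck\sqrt{\frac{\log(e/\beta)}{d}}.$$
*(ii) Let $d\to\infty$ and $\beta=\beta_d\to0$, with $\log(1/\beta)=o(d)$. Then, for any sequence $k=k_d$,*
$$\Gamma_{d,k}(\beta)=\frac12\tanh\left(\frac k2\sqrt{\frac{\log(1/\beta)}{d}}\right)+o(1).$$

Part (i) is a lower bound on the amount of localization needed. To change the depth of even one point by $\varepsilon$, one must take $\beta\le\exp(1-c\varepsilon^2d/k^2)$. No separation assumption on the means can relax this.

Part (ii) shows that the scale $d/k^2$ is the right one. The extremal mixtures are as follows. Suppose that $k\sqrt{\log(1/\beta)/d}\to\gamma\in(0,\infty)$, and put $\omega=1/(1+e^\gamma)$. Take $\Sigma=I_d$, a sufficiently large $\Delta=\Delta_d$, and
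$$
\begin{aligned}
\mu_1&=-\Delta^2e_1, & w_1&=1-\omega-(k-2)/k^2,\\
\mu_j&=\Delta e_j, & w_j&=1/k^2\qquad(1<j<k),\\
\mu_k&=(1-1/k)\Delta^2e_1,\qquad & w_k&=\omega .
\end{aligned}\tag{3.1}
$$
The origin then has global depth at most $\omega+o(1)$ and local depth $1/2-o(1)$.

The $k-2$ middle components have vanishing total weight, but they are essential: without them, part (i) would apply with two components. They place $\mu_k$ well inside the convex hull of the points $\pm\mu_j$, while $\mu_1$ remains a sharp vertex. As a result, $k-2$ noise coordinates lower the depth of observations from the first cluster and not of those from the last one.

### 3.3 Sample local depth

The consistency theorem of PVB keeps $d$ fixed, so it does not transfer Theorem 3.1 to samples. The next result does so without any condition on the sample size.

**Theorem 3.2** *Let $d\to\infty$, and let $k$, $\beta$, $n$, $P\in\mathcal M_{d,k}$ and the nonrandom point $x\in\mathbb R^d$ depend on $d$. If $(k+\log d)^2\log(e/\beta)=o(d)$, then*
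$$LD^\beta(x,P^{(n)})-D(x,P^{(n)})\to0\quad\text{in probability}.$$

For $n\le e^{d/10}$, this reflects the familiar fact that all points of a high-dimensional sample tend to be vertices of its convex hull (see, e.g., Bárány and Füredi, 1988). The theorem shows that the collapse persists when $n$ is large enough to break the resulting ties.

## 4 EXTREME LOCALIZATION

We now consider levels that may be exponentially small or smaller, and we drop the Gaussian assumption. Let $G$ have a log-concave density on $\mathbb R^d$ that is centrally symmetric about the origin. Fix a unit vector $\theta$, let $G_\Delta$ be the translate of $G$ by $\Delta\theta$, and put $P=\frac12G+\frac12G_\Delta$. The share of the remote cluster in the neighborhood of the origin is
$$s(\beta,\Delta)=\frac{G_\Delta[R_0^\beta]}{2\beta}.$$

This share governs the local depth. Every halfspace bounded by a hyperplane through the origin contains half of the $G$-mass of $R_0^\beta$, and one of them has $G_\Delta$-probability $D(\Delta\theta,G)$. Hence
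$$0\le LD^\beta(0,P)-\frac{1-s(\beta,\Delta)}2\le\frac{D(\Delta\theta,G)}{2\beta}.\tag{4.1}$$
The right-hand side tends to zero as $\Delta\to\infty$, and it equals zero if $\Delta\theta$ is outside the support of $G$.

**Theorem 4.1** *Let $d\ge4$, and let $G$ and $P$ be as above. Put $\kappa=1$ if $\theta'X$ and the projection of $X$ onto $\theta^\perp$ are independent under $G$, and $\kappa=d$ otherwise.*

*(i) For every $\Delta>0$ and every $\beta$ with $(C/d)^{d/2}\le\beta\le1$,*
$$s(\beta,\Delta)\ge\kappa^{-1}\exp\big(-C\beta^{-2/d}\big).$$

*(ii) For every $\beta\in(0,1]$,*
$$\limsup_{\Delta\to\infty}s(\beta,\Delta)\le C\exp\big(-c\beta^{-2/d}\big),$$
*and this upper limit is zero if $\beta\le(c/d)^{d/2}$.*

Together with (4.1), this gives the speed of convergence in Theorem 4.1 of PVB at the center of a well-separated cluster. Down to the level $(C/d)^{d/2}$, the deficit $\frac12-LD^\beta$ is exponential in $-\beta^{-2/d}$, up to constants and the factor $\kappa$. The level at which the deficit disappears is $d^{-d/2}e^{O(d)}$, for all symmetric log-concave shapes alike. In a sample, such a level corresponds to at least one observation only if $n\ge(d/C)^{d/2}$.

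## 5 OTHER NEIGHBORHOODS

The failure in Section 2 is not a necessary consequence of affine-invariance or of symmetrization. For $\tau\in(0,1)$, let $\sigma_x(u)$ be the $\tau$-quantile of $|u'(X-x)|$, and put
$$O_x(z)=\sup_{\|u\|=1}\frac{|u'(z-x)|}{\sigma_x(u)}.$$
The sublevel sets of $O_x$ are the regions of $P_x$ for a projection depth in the sense of Zuo (2003), so they are affine-equivariant. Let $N_x^\beta$ be the one with probability $\beta$.

**Proposition 5.1** *Let $P\in\mathcal M_{d,k}$, and assume that all other means are at $\Sigma$-Mahalanobis distance at least $\Delta$ from $\mu_1$. If $\tau,\beta\le w_1/2$, then*
$$D\big(\mu_1,P[\,\cdot\mid N_{\mu_1}^\beta]\big)\ge\frac12-\frac{\bar\Phi(\Delta-\sqrt{2d}/\tau)}{2\beta}.$$

In the example of Section 2, these neighborhoods give the cluster centers a depth close to $1/2$ at $\tau=\beta=1/4$, once $\Delta$ exceeds a suitable multiple of $\sqrt d$. Thus the depth that defines the neighborhoods matters greatly in high dimension. Our negative results concern halfspace neighborhoods and clusters of a common shape. They make no claim about other depths or about unequal covariance matrices.

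## A Appendix

We first check that $D(X,P)$ has no atoms when $X\sim P$ has a density $f$. The boundary of the convex set $R_\alpha(P)$ is Lebesgue-null. If an interior point $z$ has depth exactly $\alpha$, a minimizing halfspace at $z$ can be shrunk slightly without losing probability. Then $z$ borders a $P$-null slab, so it is not a density point of $\{f>0\}$. Such points form a $P$-null set.

Applying this to $P_x$ shows that, for $\beta<1$, we have $P[R_x^\beta]=\beta$ and $R_x^\beta=R_\alpha(P_x)$ for some $\alpha\in(0,1/2)$. The case $\beta=1$ is trivial in all our statements.

### A.1 Proofs for Section 3

Write $L=\log(1/\beta)$, $\ell=1+L$ and $\Psi(t)=\bar\Phi(\sqrt t)$. Since $e^{r^2/2}\bar\Phi(r)$ decreases on $[0,\infty)$,
$$\Psi(t+v)\le e^{-v/2}\Psi(t)\qquad(t,v\ge0).\tag{A.1}$$

By affine-invariance, we take $x=0$ and $\Sigma=I_d$. Let $E$ be a subspace of dimension $m$ that contains the means. Unless otherwise stated, $m=k$. Put $q=d-m$, and write $X=(Y,W)\in E\times E^\perp$ with $Y=\mu_J+Z$. Here the label $J$, $Z\sim\mathcal N(0,I_m)$ and $W\sim\mathcal N_q:=\mathcal N(0,I_q)$ are independent. Let $F$ be the $\chi_q^2$ distribution function, which is log-concave, and let
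$$V=\|Z\|^2+2\log(2/w_J).$$
The entropy of $J$ is at most $\log k$, so $\mathrm E[2\log(2/w_J)]\le2\log(2k)$ and $\mathrm E[V]\le3k$.

Keeping only the component $\frac{w_J}2\mathcal N(\mu_J,I_d)$ of $P_0$ and using (A.1) gives the first inequality below. The halfspace with normal $(0,W)$ gives the second:
$$\Psi(\|W\|^2+V)\le D(X,P_0)\le\Psi(\|W\|^2).\tag{A.2}$$

**Lemma A.1** *(i) If $\ell\le q/50$ and $F(t)\ge\beta/2$, then, with $\lambda=e^4\sqrt{3\ell/q}$ and for all $v\ge0$,*
$$F(t-v)\ge(1-\lambda v)F(t),\qquad F(t+v)\le e^{\lambda v}F(t).$$
*(ii) Suppose that $q,L\to\infty$, $L=o(q)$, $\log(1/F(t))\sim L$ and $v\sqrt{L/q}\to\gamma\in(0,\infty)$. Then $F(t-v)/F(t)\to e^{-\gamma}$.*

**Proof of Lemma A.1.** The ratio $F'/F$ is decreasing, and
$$\frac{F(r)}{F'(r)}=\int_0^r(1-z/r)^{q/2-1}e^{z/2}\,dz.\tag{A.3}$$

(i) Put $y=3\ell$ and $r=q-2\sqrt{qy}\ge q/2$. The lower tail bound of Laurent and Massart (2000) gives $F(r)\le e^{-y}<\beta/(2e)$. Recall that $\log(1-a)\ge-a-a^2$ on $[0,1/2]$. For $z\le\sqrt{q/y}$, the integrand in (A.3) is therefore at least
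$$\exp\big(-2z\sqrt{y/q}-2z^2/q\big)\ge e^{-4}.$$
Thus $F'/F\le\lambda$ wherever $F\ge\beta/(2e)$. This gives the second claim. It also gives $F(t-v)\ge e^{-\lambda v}F(t)$ for $v\le1/\lambda$, which implies the first.

(ii) Write $t=q(1-\delta)$. The central limit theorem gives $\delta\sqrt q\to\infty$, and the tail bound above gives $\delta\to0$. By Cramér's moderate deviation theorem, $L\sim q\delta^2/4$. In particular, $v=o(q\delta)$.

For $r\in[t-v,t]$, the integrand in (A.3) is $\exp(-bz-\rho(z))$, where $b=(q-2-r)/(2r)\sim\delta/2$. Here $\rho\ge0$, and $\rho(z)=O(z^2/q)$ for $z\le r/2$. Since $qb^2\to\infty$, dominated convergence in the variable $bz$ gives $F'(r)/F(r)\sim b\sim\sqrt{L/q}$, uniformly in such $r$. Integrating over $[t-v,t]$ proves the claim. □

The next lemma uses the entropy argument for conditional limit theorems of Csiszár (1984).

**Lemma A.2** *Let $B$ be a set of positive probability that is invariant under rotations of $E^\perp$, and let $Q_B$ be the law of $Y$ given $X\in B$. Then, for every halfspace $H$,*
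$$\big|P[H\mid B]-(Q_B\otimes\mathcal N_q)[H]\big|\le\sqrt{\log(1/P[B])/(2q)}.$$

**Proof of Lemma A.2.** The relative entropy of $P[\,\cdot\mid B]$ with respect to $P$ is $\log(1/P[B])$. By the chain rule, its relative entropy with respect to $Q_B\otimes\mathcal N_q$ is no larger. Conditionally on $Y$, relative entropy with respect to the product $\mathcal N_q$ is superadditive over coordinates, and the $q$ terms are equal by symmetry. So the law of $(Y,W_1)$ given $B$ has relative entropy at most $q^{-1}\log(1/P[B])$ with respect to $Q_B\otimes\mathcal N_1$. After a rotation of $E^\perp$, $H$ depends only on $(Y,W_1)$. Pinsker's inequality concludes the proof. □

**Proof of Theorem 3.1.** Part (i) is trivial for a suitable $C$ unless $k\le d/2$ and $\ell\le q/50$, which we assume. Write $R=R_0^\beta=R_{\Psi(t)}(P_0)$. By (A.2), $F(t)\ge\beta$, and the function $\eta(y)=P[X\in R\mid Y=y]/F(t)$ satisfies
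$$F(t-V)/F(t)\le\eta(Y)\le1.\tag{A.4}$$
The distribution $P^*=Q_R\otimes\mathcal N_q$ has density $\eta(Y)/\mathrm E[\eta(Y)]$ with respect to $P$. By Lemma A.2,
$$|LD^\beta(0,P)-D(0,P^*)|\le\sqrt{L/(2q)}.\tag{A.5}$$

(i) Both $P$ and $P^*$ dominate the measure $\eta\,dP$. By (A.4) and Lemma A.1(i), their total variation distance is at most $1-\mathrm E[\eta]\le\lambda\mathrm E[V]\le3\lambda k$. Together with (A.5), this proves (i).

(ii) Passing to subsequences, assume that $k\sqrt{L/d}\to\gamma\in[0,\infty]$. The case $\gamma=0$ follows from (i). The case $\gamma=\infty$ follows from the finite case, because $\Gamma_{d,k}\le1/2$ is nondecreasing in $k$. So let $0<\gamma<\infty$. Then $k\to\infty$ and $q\sim d$, and $V/k\to1$ in probability along any sequence of mixtures.

*Upper bound.* Define $t_\beta\le t$ by $F(t_\beta)=\beta$. By log-concavity, $F(t-v)/F(t)\ge F(t_\beta-v)/F(t_\beta)$. Lemma A.1(ii) and (A.4) then give
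$$e^{-\gamma}-o_P(1)\le\eta(Y)\le1.\tag{A.6}$$
Put $h(a)=a/(a+e^{-\gamma}(1-a))$. By (A.6), uniformly over halfspaces $H$,
$$P^*[H]\le h(P[H])+o(1),\qquad P[H]\le h(P^*[H])+o(1).$$
Since $h$ is increasing, the same inequalities relate $D(0,P)$ and $D(0,P^*)$. Both depths are at most $1/2$. Now $h(\omega)=1/2$, and $h'(a)=h(a)(1-h(a))/(a(1-a))\ge1$ on $(0,\omega]$. The two depths therefore differ by at most
$$\tfrac12-\omega+o(1)=\tfrac12\tanh(\gamma/2)+o(1).$$
In view of (A.5), this is the required upper bound.

*Lower bound.* Consider (3.1), with $E=\mathrm{span}(e_1,\dots,e_{k-1})$ and $m=k-1$. Relations (A.4)–(A.6) still hold. For large $d$, all weights are at least $k^{-2}$.

We start with the last cluster. Let $K=\mathrm{conv}\{\pm\mu_j\}\subset E$. As $\Delta\to\infty$, the distance from $\mu_k$ to $E\setminus K$ tends to infinity, so we may require $P[Y\in K\mid J=k]\ge1-1/k$. Let $y\in K$, and consider a halfspace through $(y,w)$ with unit inner normal $(b,u)$. Some $\nu\in\{\pm\mu_j\}$ satisfies $b'(\nu-y)\ge0$. The Gaussian component centered at $\nu$ gives this halfspace probability at least $\bar\Phi(\|w\|)$. Hence $D((y,w),P_0)\ge\Psi(\|w\|^2)/(2k^2)$. By (A.1) and Lemma A.1(i),
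$$\eta(y)\ge1-2\lambda\log(2k^2)\to1\qquad(y\in K).$$
So $\eta(Y)\to1$ in mean, given $J=k$. Since $\beta=F(t)\mathrm E[\eta]$, it follows that $\beta\le F(t)=O(\beta)$. Thus $\log(1/F(t))\sim L$.

We turn to the first cluster. Let $\xi$ be the projection of $X-\mu_1$ onto $e_1^\perp$. Consider the halfspace through $X$ with inner normal $a=\xi/\|\xi\|-\Delta^{-1/2}e_1$. Fix $(Z,W)$ and let $\Delta\to\infty$. Every $\nu\in\{\pm\mu_j\}$ other than $\mu_1$ satisfies
$$a'(\nu-X)\le-\Delta^{3/2}/k+\Delta+O(1)\to-\infty.$$
The $P_0$-probability of the halfspace therefore tends to $\frac{w_1}2\Psi(\|\xi\|^2)$. We may thus also require that $D(X,P_0)\le\Psi(\|\xi\|^2)$ with probability at least $1-\beta/k$, given $J=1$. Since $\|\xi\|^2$ is the sum of $\|W\|^2$ and an independent $\chi^2_{k-2}$ variable, Lemma A.1(ii) gives
$$\mathrm E[\eta\mid J=1]\le\frac{\mathrm E[F(t-\chi_{k-2}^2)]}{F(t)}+\frac1k\to e^{-\gamma}.$$
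Together with (A.6), this shows that $\eta(Y)\to e^{-\gamma}$ in mean, given $J=1$.

The remaining components have total weight below $1/k$, and $(1-\omega)e^{-\gamma}=\omega$. Hence $P^*$ is within $o(1)$ in total variation of $\frac12\mathcal N(\mu_1,I_d)+\frac12\mathcal N(\mu_k,I_d)$. Under the latter, a halfspace through the origin has probability
$$\tfrac12\Phi(-r)+\tfrac12\Phi((1-1/k)r)\ge\tfrac12-C/k$$
for some $r\in\mathbb R$. By (A.5), $LD^\beta(0,P)\to1/2$. On the other hand,
$$D(0,P)\le P[e_1'X\ge0]\le\omega+1/k+\bar\Phi(\Delta^2),$$
which tends to $\omega$ if we also take $\Delta\to\infty$. □

**Proof of Theorem 3.2.** Put $D_i=D(X_i,P_0^{(n)})$, which is a positive multiple of $1/(2n)$. The neighborhood retains the indices in $S=\{i:D_i\ge\hat\alpha\}$, where $\hat\alpha$ is the $\lceil n\beta\rceil$th largest $D_i$. If $\hat\alpha=1/(2n)$, all observations are retained and the two sample depths are equal.

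The halfspace through $X_i$ with normal $(0,W_i)$ shows that $2nD_i\le1+M_i$, where
$$M_i=\#\{j\ne i:|W_i'W_j|\ge\|W_i\|^2\},\qquad\mathrm E[M_i\mid X_i]\le2n\Psi(\|W_i\|^2).$$
By (A.1), $\mathrm E[\sum_iM_i]\le n^22^{-q/2}$. This tends to zero if $n\le e^{d/10}$, and then $\hat\alpha=1/(2n)$ with probability tending to one. Arguing along subsequences, we may assume that $n>e^{d/10}$. Then $n\beta\ge e^{d/11}$ for large $d$.

For nonrandom $t$ with $F(t)\ge\beta/2$, define
$$I_t=\{i:\|W_i\|^2\le t\},\qquad S_t=\{i:D_i\ge\max(\Psi(t),1/n)\}.$$
Clearly $\#I_t=nF(t)(1+o_P(1))$. We claim that:

(a) $\#(S_t\setminus I_t)=o_P(nF(t))$;

(b) $\#(I_t\setminus S_t)=o_P(nF(t))$, provided that $t\le2d$ and $\Psi(t)\ge1/n$.

For (a), note that $i\in S_t$ implies $M_i\ge n\Psi(t)$. When $\|W_i\|^2>t$, Markov's inequality and (A.1) bound the conditional probability of this event by $2e^{-(\|W_i\|^2-t)/2}$. Integration by parts and Lemma A.1(i) give
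$$\mathrm E[\#(S_t\setminus I_t)]\le nF(t)\int_0^\infty e^{-z/2}(e^{\lambda z}-1)\,dz=o(nF(t)).$$

For (b), choose $v$ with $v/(k+\log d)\to\infty$ and $\lambda v\to0$. The expected number of $i\in I_t$ with $V_i>v$ or $\|W_i\|^2>t-3v$ is at most $nF(t)(3k/v+3\lambda v)=o(nF(t))$. By (A.1) and (A.2), every other $i\in I_t$ has $D(X_i,P_0)\ge b:=e^v\Psi(t)$.

We apply the relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993). Outside an event of probability $4(2n+1)^{d+1}e^{-nb/16}$, every halfspace with $P[H]\ge b$ has $P^{(n)}[H]\ge b/2$. This probability tends to zero, because $nb\ge e^v\max(1,ne^{-2d})$ and hence $nb/(d\log n)\ge e^v/(3d^2)\to\infty$. If $P_0[H]\ge b$, then $P[H]\ge b$ or $P[-H]\ge b$. Outside the exceptional event, the indices considered therefore satisfy $D_i\ge b/4\ge\Psi(t)$. This proves (b).

Now fix $\varepsilon\in(0,1/2)$ and define $t_\pm$ by $F(t_\pm)=(1\pm\varepsilon)\beta$, with $t_+=\infty$ if $(1+\varepsilon)\beta\ge1$. For large $d$, $t_-\le2d$. The following statements hold with probability tending to one.

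By (a), $\#S_{t_-}<n\beta$. If $\Psi(t_-)\le1/n$, this forces $\hat\alpha=1/(2n)$, and we are done. Otherwise $S\supset S_{t_-}$, so by (b), $S$ contains all but $o_P(n\beta)$ elements of $I_{t_-}$.

Moreover, either $\hat\alpha=1/(2n)$ or $\#S\le(1+\varepsilon+o_P(1))n\beta$. If $t_+>2d$, this holds because $(1+\varepsilon)\beta\ge F(2d)\to1$. If $t_+\le2d$ and $\hat\alpha\ge1/n$, it follows from (a) and the inclusion $S\subset S_{t_+}$. That inclusion is immediate when $\Psi(t_+)<1/n$. In the opposite case, it holds because (b) gives $\#S_{t_+}\ge n\beta$.

Consequently, unless $\hat\alpha=1/(2n)$, the empirical distributions on $S$ and on $I_{t_-}$ are within $2\varepsilon+o_P(1)$ in total variation. Given $I_{t_-}$, the latter comes from exponentially many independent draws from $P[\,\cdot\mid\|W\|^2\le t_-]$. By the Vapnik–Chervonenkis inequality and Lemma A.2, its halfspace probabilities are uniformly within $o_P(1)$ of those of $P$. So are those of $P^{(n)}$. Since $\varepsilon$ is arbitrary, the theorem follows. □

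### A.2 Proofs for Sections 4 and 5

Let $g$ be the density of $G$. Define
$$\Lambda(z)=-\log D(z,G),\qquad T_p=\{\Lambda\le p\},\qquad\varphi(p)=G[T_p].$$
Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $\Lambda$ is a supremum of convex functions, and $\log\varphi$ is concave. Also, $\Lambda$ is even and $\Lambda(0)=\log2$.

Let $K_p$ be the convex body with support function $u\mapsto(\mathrm E_G|u'X|^p)^{1/p}$. We use three known facts about symmetric log-concave distributions.

(F1) For $p\ge1$, $K_{2p}\subset CK_p$ (see Klartag and Milman, 2012, (2.3)).

(F2) For $1\le p\le d$, $(cp/d)^{d/2}\le g(0)\mathrm{Vol}(K_p)\le(Cp/d)^{d/2}$. The lower bound is in Klartag and Milman (2012, Remark 3.3). The upper bound combines Paouris (2006, Theorem 6.2) with the slicing theorem $g(0)\sqrt{\det\mathrm{Cov}(G)}\le C^d$ of Klartag and Lehec (2025).

(F3) For $p>\log2$, the boundary of every halfspace of $G$-probability $e^{-p}$ supports $T_p$. This is the floating body theorem of Meyer and Reisner, in its extension to log-concave measures due to Ball. See Bobkov (2010) and the survey by Nagy et al. (2019).

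The first part of the next lemma is obtained as in Brazitikos et al. (2024).

**Lemma A.3** *(i) For $1\le p\le d$, $(cp/d)^{d/2}\le\varphi(p)\le(Cp/d)^{d/2}$.*

*(ii) For $p\ge4$ and $d\ge4$, $\varphi(p-\log4)\ge e^{-C\max(1,d/p)}\varphi(p)$.*

*(iii) For $p\ge1$, $\varphi(p-\log2)\le2e^{-cd/p}\varphi(p)$.*

**Proof of Lemma A.3.** (i) Markov's inequality gives $T_p\subset eK_p$. Since $g\le g(0)$, the upper bound follows from (F2).

Symmetry, the Paley–Zygmund inequality for $|u'X|^p$ and (F1) give $\Lambda\le Cp$ on $\frac12K_p$. Since $\Lambda$ is convex and $\Lambda(0)<1$, we obtain $cK_p\subset T_p$. The convex set $A=\{g\ge e^{-4d}g(0)\}$ satisfies
$$G[A^c]\le e^{-2d}\int\sqrt{g(0)g(z)}\,dz\le e^{-2d}\int g(z/2)\,dz<e^{-d}.$$
Points outside $A$ thus have depth below $e^{-d}$, so $T_p\subset A$. Hence $\varphi(p)\ge e^{-4d}g(0)\mathrm{Vol}(cK_p)$, and (F2) gives the lower bound.

(ii) Put $r=\min(p,d)$. By concavity, the average slope of $\log\varphi$ on $[p-\log4,p]$ is at most its average slope on $[r/2,r]$. By (i), the latter is at most $Cd/r$.

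(iii) By (i), there is an absolute constant $M>1$ such that $\varphi(Mp)\ge e^d\varphi(p)$ whenever $Mp\le d$. In that case, concavity gives $\varphi(p-\log2)\le2^{-d/(Mp)}\varphi(p)$. If $Mp>d$, the claim is trivial with $c=(\log2)/M$. □

Let $\tilde D(z)$ be defined like $D(z,G)$, with the infimum restricted to $u\perp\theta$. Put $\tilde\varphi(p)=G[\tilde D\ge e^{-p}]$. This is the function $\varphi$ associated with the projection of $G$ onto $\theta^\perp$, so Lemma A.3 applies to it in dimension $d-1$.

**Lemma A.4** *For $p\ge4$ and $d\ge4$, $\tilde\varphi(p)\le\kappa e^{C\max(1,d/p)}\varphi(p)$.*

**Proof of Lemma A.4.** In the independent case, let $G_1$ be the law of $\theta'X$. A sum of two independent terms is nonnegative whenever both are, so $D(z,G)\ge D(\theta'z,G_1)\tilde D(z)$. At $z=X$ the two factors are independent, and the first is at least $1/4$ with probability $1/2$. Hence $\tilde\varphi(p)\le2\varphi(p+\log4)$, and Lemma A.3(ii) applies.

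In general, (F3) gives $\{\tilde D\ge e^{-p}\}=T_p+\mathbb R\theta$. Choose $\rho>0$ with $\Lambda(\rho\theta)=p$. Let $u$ be the inner normal of a minimizing halfspace at $\rho\theta$, and put $b=\rho u'\theta>0$. Then $G[u'X\ge b]=e^{-p}$ and $T_p\subset\{|u'z|\le b\}$.

Put $M=\max(1,2p^{-1}\log(1/\varphi(p)))$. By Lemma A.3(i) and the monotonicity of $\varphi$, $M\le C\max(1,d/p)^2$. Log-concavity of the tail of $u'X$ gives
$$G[|u'X|>Mb]\le(2e^{-p})^M\le e^{-Mp/2}\le\varphi(p).$$
The remaining points of $T_p+\mathbb R\theta$ lie in $T_p+[-(M+1)\rho,(M+1)\rho]\theta$. Since $\pm\rho\theta\in T_p$, we have $T_p+[-\rho/d,\rho/d]\theta\subset(1+1/d)T_p$. These points are therefore covered by $\lceil(M+1)d\rceil$ translates of $(1+1/d)T_p$.

By the inequality of Anderson (1955), each translate has probability at most $G[(1+1/d)T_p]$. This is at most $e\varphi(p)$, because $g$ is nonincreasing along rays. Hence $\tilde\varphi(p)\le CMd\,\varphi(p)$. □

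**Proof of Theorem 4.1.** Here $P_0=\frac12G+\frac14G_\Delta+\frac14G_{-\Delta}$. Write $R_0^\beta=R_\alpha(P_0)$ with $\alpha=e^{-p}$.

(i) Halfspaces parallel to $\theta$ show that $D(z,P_0)\le\tilde D(z)$. Using Lemma A.3(i) in dimension $d-1$, and absorbing a factor $\sqrt d$ into $C^{d/2}$, we get
$$\beta\le\tilde\varphi(p)\le(C\max(p,1)/d)^{d/2}.$$
If the constant in the statement is large enough, this forces $p\ge4$ and $\max(1,d/p)\le C\beta^{-2/d}$. Also $D(\Delta\theta+z,P_0)\ge D(z,G)/4$, so $R_0^\beta$ contains $\Delta\theta+T_{p-\log4}$. Lemmas A.3(ii) and A.4 now give
$$s(\beta,\Delta)\ge\frac{\varphi(p-\log4)}{2\tilde\varphi(p)}\ge\kappa^{-1}\exp(-C\beta^{-2/d}).$$

(ii) We may assume that $\beta<1/2$. For fixed $z$, we claim that
$$\liminf_{\Delta\to\infty}D(z,P_0)\ge\tfrac12\tilde D(z),\qquad\limsup_{\Delta\to\infty}D(\Delta\theta+z,P_0)\le\tfrac14\tilde D(z).\tag{A.7}$$
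For the first inequality, pass to a subsequence along which the minimizing unit normals converge to some $u$. If $u\perp\theta$, the component $\frac12G$ contributes at least $\frac12\tilde D(z)$ in the limit. Otherwise, the halfspace asymptotically contains one of the two outer components, and $\frac14\ge\frac12\tilde D(z)$. For the second inequality, use the normals $u+\Delta^{-1/2}\theta$ with unit $u\perp\theta$. The contributions of $G$ and $G_{-\Delta}$ then tend to zero.

Take a sequence $\Delta\to\infty$ along which $s$ tends to its upper limit and $\alpha\to\alpha_*$. Let $r$ be the largest solution of $\tilde\varphi(r)=2\beta$. Since $G[R_0^\beta]\le2\beta$, Fatou's lemma and (A.7) give $G[\tilde D>2\alpha_*]\le2\beta$. As $\tilde D(X)$ has no atoms, $2\alpha_*\ge e^{-r}$. The second part of (A.7) then gives
$$\limsup_{\Delta\to\infty}s(\beta,\Delta)\le\frac{G[\tilde D\ge4\alpha_*]}{2\beta}\le\frac{\tilde\varphi(r-\log2)}{\tilde\varphi(r)}.$$

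The last ratio is zero if $r\le\log4$. By Lemma A.3(i), this is the case when $\beta\le(c/d)^{d/2}$. If $\log4<r\le d-1$, the same lemma gives $(d-1)/r\ge c\beta^{-2/(d-1)}\ge c\beta^{-2/d}$, and Lemma A.3(iii) gives the stated bound. If $r>d-1$, then $\beta^{-2/d}\le C$ and the bound is trivial. □

**Proof of Proposition 5.1.** Take $\mu_1=0$ and $\Sigma=I_d$. For unit $u$, the density of $u'X$ is below $1/2$, and $P[|u'X|\le1]\ge w_1/2\ge\tau$. Hence $\tau\le\sigma_0(u)\le1$, so that $\|z\|\le O_0(z)\le\|z\|/\tau$.

By Markov's inequality, the centered ball of radius $\sqrt{2d}$ has probability at least $w_1/2\ge\beta$. Therefore $N_0^\beta$ lies in the centered ball of radius $\sqrt{2d}/\tau$. The other components give that ball total mass at most $\bar\Phi(\Delta-\sqrt{2d}/\tau)$. The rest of the mass of $N_0^\beta$ is centrally symmetric, so every halfspace through the origin contains half of it. □
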